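# Cutting a Budget in Advance for Greedy Viral Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract** A simple way to allocate an advertising budget in a social network is to cut it into pieces in advance and give each piece to the user with the largest marginal gain. We ask how the budget should be cut. Suppose that $n$ users can be paid, their acceptance probabilities are concave, the advertisement spreads by independent cascade, and marginal gains are evaluated exactly. For $0\le\varepsilon\le 1/2$, we prove that the least number of predetermined pieces with which the greedy rule guarantees $1-1/e-\varepsilon$ of the continuous optimum is $n\ln\frac{1}{\varepsilon+1/n}\pm O(n)$. In particular, the ratio $1-1/e$ is attained without any error term by $n\ln n+O(n)$ pieces of interleaved sizes, whereas for $n\ge3$ no number of equal pieces attains it. The sharp lower bound uses additional users who cannot be paid. If $n$ counts all users, it holds up to a constant factor. This refutes a published claim that $O(n)$ pieces give $1-1/e-o(1)$. Unless P = NP, no deterministic polynomial-time assignment rule achieves that ratio with $O(n)$ predetermined pieces either.

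**Keywords** social network, influence maximization, budget discretization, submodular optimization

## 1 Introduction

In viral advertising, a few users are paid in the hope that they will pass a message on. Zhang et al. [1] describe the response to a payment by a concave acceptance probability, and allocate a divisible budget by a procedure called DiscreteGreedy. The budget is first cut into $m$ equal pieces, like vouchers printed before a campaign. Each piece then goes to the user for whom it adds the most expected spread.

The number $m$ governs the running time, so it should be small. Theorem 3 of [1] states that $m=O(n)$ pieces give $1-1/e-o(1)$ of the continuous optimum for $n$ users. For unequal pieces, [1] notes only a factor $1/2$ relative to the best assignment of those pieces. This makes equal pieces look like the right choice.

In this paper we treat the sizes and the order of the pieces as something to be optimized. The difficulty is that a user may need only a tiny payment, and a large piece does not reveal what a bargain this user is. Almost all users may be of this kind, their common scale is unknown, and they may become bargains at any moment of the run. A good sequence of pieces must therefore keep returning to every scale. We determine how many pieces this takes.

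### 1.1 Our Results

Let $n$ be the number of users who can be paid, and put $\delta=\varepsilon+1/n$. The pieces and their order may depend on $n$ and $\varepsilon$, but not on the network. Utilities are concave, and the greedy rule uses exact marginal gains.

- We give an explicit sequence of at most $n\ln(1/\delta)+63n$ pieces with which the greedy rule has ratio at least $1-1/e-\varepsilon$, for any $0\le\varepsilon\le1/2$ (Theorem 2). This holds for every nonnegative monotone objective with diminishing returns, smooth or not.

- Every deterministic sequence with this guarantee has at least $n\ln(1/\delta)-25n$ pieces (Theorem 3). For small $\delta$, a sorted sequence needs $\Omega(n/\delta)$ pieces (Corollary 1). Equal pieces never reach $1-1/e$ when $n\ge3$ (Theorem 4). These bounds use additional users who cannot be paid.

- When $n$ counts all users, as in [1], at least $\frac{n}{192}\ln(1/\delta)-3n$ pieces are needed for $\varepsilon\le1/8$, even in expectation for random sequences (Theorem 1). So Theorem 3 of [1] is false as stated. Unless P = NP, no deterministic polynomial-time assignment rule repairs it (Theorem 5).

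### 1.2 Related Work

The closest guarantee is due to Kempe et al. [2]. For general marketing strategies they analyze greedy allocation in equal steps, and in our notation obtain $1-e^{-m/(m+n)}$. This requires order $n/\varepsilon$ pieces for a loss of $\varepsilon$. We show that their bound is asymptotically tight for equal pieces, and that unequal pieces improve the dependence on $1/\varepsilon$ exponentially.

Later methods for continuous allocation also carry an error term. The Frank–Wolfe variant of Bian et al. [3] assumes smoothness, and its error bound is smallest for equal steps. The coordinate ascent of Feldman and Karbasi [4] covers smooth submodular objectives without diminishing returns and takes $O(n/\varepsilon)$ iterations. Chen et al. [5] obtain $1-1/e-\varepsilon$ for continuous influence maximization by a concave relaxation. The lattice methods of Soma and Yoshida [6] and of Ene and Nguyen [7] decide how much to add after evaluating the objective. Such methods can be faster for fixed $\varepsilon$, and our lower bounds do not apply to them.

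Jones and Carlsson [8] find the smallest partition of an integer that can be regrouped into every partition with a given number of parts. Its pieces decrease geometrically, and ours are distributed similarly across scales. In their problem the target allocation is known when the pieces are assigned, so the order plays no role. In ours, a decreasing order fails.

The idea of interleaving is suggested by Kapralov et al. [9], who prove that greedy welfare allocation with diminishing returns achieves $1-1/e$ for independent, identically distributed items. Non-monotone step sizes are also known to accelerate gradient descent [10]. Our hard networks extend the classical row-and-column example for greedy coverage [11]. To our knowledge, the optimal number of predetermined pieces has not been studied before.

### 1.3 Organization

Section 2 sets up the problem. Section 3 rules out linearly many pieces, presents the algorithm, and proves the matching lower bound. Section 4 treats other assignment rules, and Section 5 concludes.

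## 2 System Model

### 2.1 Utility Model

A network is a directed graph of users, of whom at most $n$ are *candidates*. Candidate $i$, when paid $b_i$, becomes an initial adopter independently with probability $F_i(b_i)$. Each utility $F_i:\mathbb R_+\to[0,1]$ is nondecreasing and concave. The other users are *passive* and can only be reached by diffusion. A network is *full* if all its users are counted as candidates, possibly with zero utility. We normalize the budget to $1$.

### 2.2 Information Diffusion Model

*IC Model.* In the independent cascade (IC) model [2], each edge is live independently with a given probability. A user becomes active if an initial adopter reaches it by live edges. Let $X_v$ be the random set of candidates that reach $v$, including $v$ if it is a candidate. The expected spread is
$$f(\boldsymbol b)=\sum_v \mathbb E\Big[1-\prod_{i\in X_v}(1-F_i(b_i))\Big].$$

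*Properties.* Let $\chi_i$ be the $i$-th unit vector. The formula shows that $f$ is nonnegative, monotone and *DR-submodular*: for $s\ge0$, the gain $f(\boldsymbol x+s\chi_i)-f(\boldsymbol x)$ is nonincreasing in $\boldsymbol x$. Define the best gain of a piece of size $s$ by
$$\phi_{\boldsymbol x}(s)=\max_i f(\boldsymbol x+s\chi_i)-f(\boldsymbol x).$$

**Claim 1.** *Every monotone DR-submodular $f:\mathbb R_+^n\to\mathbb R_+$ satisfies the following.*

(a) *$\phi_{\boldsymbol x}(s)$ is nondecreasing in $s$, and $\phi_{\boldsymbol x}(s)/s$ is nonincreasing in $s$.*

(b) *$\phi_{\boldsymbol x}(s)$ is nonincreasing in $\boldsymbol x$.*

(c) *$f(\boldsymbol b)-f(\boldsymbol x)\le\sum_i\phi_{\boldsymbol x}(b_i)$.*

(d) *$f(\beta\boldsymbol b)\ge\beta f(\boldsymbol b)$ for $0\le\beta\le1$.*

*Proof.* Along any nonnegative direction, $f$ is monotone and midpoint concave, hence concave. This gives (a) and (d). Part (b) follows from the definition. For (c), use $f(\boldsymbol b)\le f(\boldsymbol x+\boldsymbol b)$ and add the coordinates of $\boldsymbol b$ one at a time. □

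*Remark.* Our algorithm uses only Claim 1. It therefore also applies to the Coverage and Linear Threshold models of [1].

### 2.3 Problem Formulation

A *schedule* is a sequence $\boldsymbol p=(p_1,\dots,p_m)$ of positive numbers with sum $1$. The *greedy rule* starts at $\boldsymbol x=\boldsymbol 0$. In step $j$ it gives $p_j$ to a candidate attaining $\phi_{\boldsymbol x}(p_j)$.

Let $OPT=\sup\{f(\boldsymbol b):\sum_i b_i\le1\}$. Let $\rho_n(\boldsymbol p)$ be the infimum of the greedy spread divided by $OPT$, over IC networks with at most $n$ candidates. All our bounds hold however ties are broken. Call $\boldsymbol p$ *$\varepsilon$-good* if $\rho_n(\boldsymbol p)\ge1-1/e-\varepsilon$. We seek the shortest $\varepsilon$-good schedule.

**Table 1.** Notations

| Symbol | Description |
|---|---|
| $\delta$ | $\varepsilon+1/n$ |
| $p_{\max}$ | Size of the largest piece |
| $M(x)$ | Total size of the pieces of size at most $x$ |
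| $M_J(x)$ | The same total over a set $J$ of steps |

Since $p\int_p^\infty x^{-2}\,dx=1$, the number of pieces is
$$m=\int_0^\infty \frac{M(x)}{x^2}\,dx. \tag{1}$$

## 3 Optimal Schedules for Greedy Allocation

We first show that linearly many pieces do not suffice. We then construct a schedule and prove that its length is optimal up to $O(n)$.

### 3.1 Linearly Many Pieces Are Not Enough

**Theorem 1.** *Let $n\ge5$ and $0\le\varepsilon\le1/8$. Suppose that a possibly random schedule gives expected greedy spread at least $(1-1/e-\varepsilon)OPT$ on every full IC network with $n$ users. Then*
$$\mathbb E[m]\ge \frac{n}{192}\ln\frac1\delta-3n.$$

*Proof.* Let $k=\lfloor(n-1)/2\rfloor\ge n/3$ and $0<\theta\le1/(2k)$. The network consists of

- a center with utility $1-(1-1/k)^{kb}$;
- $k$ leaves with utility $\min(kb,1)$, each with an edge of probability $1$ from the center;
- $k$ isolated users with utility $2k\min(b,\theta)$.

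Any remaining user is isolated and has zero utility. Paying $\theta$ to each of the $k$ isolated users and sharing the rest among the leaves shows that $OPT\ge k(1+k\theta)$.

Suppose that no leaf has been paid. The center declines with probability $y\ge(1-1/k)^k\ge1/4$. A piece $p$ gains $y\min(kp,1)$ at a leaf and
$$(k+1)\,y\,\big(1-(1-1/k)^{kp}\big)$$
at the center. The latter is larger, since $1-(1-1/k)^z\ge\min(z,1)/k$. Hence no leaf is ever paid.

The gain at the center is also at least $k(1-e^{-p})/4\ge kp/8$. An isolated user can therefore receive only pieces of size at most $16\theta$. The center and leaves contribute at most $(k+1)(1-(1-1/k)^k)\le k(1-1/e)+2$. So the ratio is at most
$$\frac{1-1/e+2/k+2M(16\theta)}{1+k\theta}.$$

Take expectations, put $x=16\theta$, and use $1-1/e-\varepsilon\ge1/2$. For $x\le1/n$ this gives
$$\mathbb E[M(x)]\ge \frac{kx}{64}-\frac\varepsilon2-\frac1k\ge\frac{nx}{192}-3\delta .$$
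Now integrate over $[\delta/n,1/n]$ in (1). □

*Remark.* For $m\le cn$ and $n\to\infty$, the loss thus stays above a positive constant depending on $c$. The proof of Theorem 3 in [1] bounds all partial derivatives by the gain per unit of the latest piece. Concavity justifies this only for the user who received that piece. The kinks in our utilities are inessential: a fixed schedule has finitely many possible runs, and a run that violates the greedy rule still does so after a sufficiently slight smoothing.

### 3.2 DivisorGreedy Algorithm

*Algorithm.* Let $n\ge2$ and $0\le\varepsilon\le1/2$. The schedule has $K=7n$ rounds and uses sizes $s_0>s_1>\dots>s_L$. Each round begins with a *floor piece* of size $s_L$ and ends with a *main piece* of size $s_0$. Between them comes a *level-$l$ piece* of size $s_l$ for every $l\le L$ that divides the round number. Below, Give($s$) performs one greedy step with a piece of size $s$.

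**Algorithm 1.** *DivisorGreedy*

```
input: f, n, ε
K ← 7n;  r_0 ← 1;  L ← 0;
while r_L > ε + 1/(5K) do
    L ← L + 1;  ν_L ← K/L − 1/2;  r_L ← r_{L−1}/(1 + ν_L/n);
end
Z ← K + K·r_L + Σ_{l=1..L} ⌈K/l⌉·r_l;
for l ← 0 to L do s_l ← r_l/Z;
x ← 0;
for t ← 0 to K − 1 do
    Give(s_L);
    foreach l ∈ {1, ..., L} that divides t do Give(s_l);
    Give(s_0);
end
Return x
```

*Analysis.* Level $l$ is used $\lceil K/l\rceil$ times, so the pieces sum to $1$. The definitions give
$$\nu_l s_l=n(s_{l-1}-s_l),\qquad \lceil K/l\rceil\le\nu_l+\tfrac32. \tag{2}$$
Put $\beta=(K+\frac12)s_0+n(s_0-s_L)$. This is the budget against which the algorithm will compete.

**Lemma 1.** *We have $L\le2n$, $\beta\ge1-\varepsilon$ and $m\le n\ln(1/\delta)+63n$.*

*Proof.* For $l\le2n$ we have $\nu_l\ge6n/l$, and hence $r_l\le1/\binom{l+6}{6}$. Since $\binom{2n+6}{6}\ge35n=5K$, the first loop stops with $L\le2n$. Moreover,
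$$\sum_{l=1}^L r_l\le\sum_{l\ge1}\binom{l+6}{6}^{-1}=\frac15 .$$
Adding up the pieces and using (2), we obtain
$$1\le Ks_0+Ks_L+n(s_0-s_L)+\tfrac3{10}s_0=\beta+Ks_L-\tfrac15s_0 .$$
The stopping rule gives $Ks_L-s_0/5\le\varepsilon Ks_0\le\varepsilon$. Thus $\beta\ge1-\varepsilon$.

For the count, the inequality $z\le\ln(1+z)+z^2/2$ with $z=\nu_l/n$ yields
$$m\le 2K+\tfrac32L+\sum_l\nu_l\le17n+n\ln\frac1{r_L}+\frac{49n}{2}\cdot\frac{\pi^2}{6}.$$
Finally $r_L\ge r_{L-1}/8\ge\delta/280$, and $17+\ln280+49\pi^2/12<63$. □

The next lemma bounds the gain of an arbitrary allocation by the gains of our few sizes.

**Lemma 2.** *Let $\phi=\phi_{\boldsymbol x}$ for any $\boldsymbol x$. If $\sum_i b_i\le\beta$, then*
$$\sum_{i=1}^n\phi(b_i)\le\big(K+\tfrac12\big)\phi(s_0)+\sum_{l=1}^L\nu_l\,\phi(s_l)+n\,\phi(s_L).$$

*Proof.* Let $d_l=\phi(s_l)/s_l$. By Claim 1(a), $d_0\le\dots\le d_L$. Put
$$\Delta=\sum_{l=1}^L(d_l-d_0)(s_{l-1}-s_l)+d_Ls_L .$$
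We show that $\phi(b)-d_0b\le\Delta$ for all $b\ge0$. If $b\ge s_0$, the left side is nonpositive. If $b<s_L$, it is at most $\phi(s_L)=d_Ls_L$. If $s_k\le b<s_{k-1}$, it is at most
$$(d_k-d_0)s_{k-1}=(d_k-d_0)\Big(\sum_{l=k}^L(s_{l-1}-s_l)+s_L\Big)\le\Delta .$$
Hence $\sum_i\phi(b_i)\le d_0\beta+n\Delta$. By (2), this equals the stated bound. □

**Theorem 2.** *Let $n\ge2$ and $0\le\varepsilon\le1/2$. DivisorGreedy uses at most $n\ln(1/\delta)+63n$ pieces. For every monotone DR-submodular $f:\mathbb R_+^n\to\mathbb R_+$, its output has value at least $(1-1/e)(1-\varepsilon)OPT$.*

*Proof.* Fix $\boldsymbol b$ with $\sum_i b_i\le1-\varepsilon$. Let $R_t$ be $f(\boldsymbol b)$ minus the value reached after $t$ complete rounds. In round $t$, let $g_t$, $h_t$ and $g_{l,t}$ be the gains of the main, floor and level-$l$ pieces. These gains are nonnegative and sum to $R_t-R_{t+1}$.

Consider the moment just before the main piece of round $t$. The gap to $f(\boldsymbol b)$ is then $R_{t+1}+g_t$, and $\phi(s_0)=g_t$. By Claim 1(b), $\phi(s_L)\le h_t$, and $\phi(s_l)$ is at most the gain of the latest level-$l$ piece. Claim 1(c) and Lemma 2 therefore give
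$$R_{t+1}\le\big(K-\tfrac12\big)(g_t+h_t)+\sum_{l=1}^L\nu_l\,g_{l,\,l\lfloor t/l\rfloor}. \tag{3}$$

Let $w_t=e^{t/K}$. Multiply (3) by $w_{t+1}-w_t$ and sum over $0\le t<K$. A gain $g_{l,t}$ occurs in at most $l$ consecutive inequalities. Its total coefficient is at most
$$\nu_l(w_{t+l}-w_t)=w_t\Big(\frac Kl-\frac12\Big)\big(e^{l/K}-1\big)\le w_t .$$
Here we used $(1/z-1/2)(e^z-1)\le1$ for $z>0$, which is equivalent to $\tanh(z/2)\le z/2$. The same computation with $l=1$ applies to $g_t$ and $h_t$. Thus
$$\sum_t(w_{t+1}-w_t)R_{t+1}\le\sum_t w_t(R_t-R_{t+1}).$$

This telescopes to $eR_K\le R_0\le f(\boldsymbol b)$, so the output has value at least $(1-1/e)f(\boldsymbol b)$. By Claim 1(d), the supremum of $f(\boldsymbol b)$ over our choices of $\boldsymbol b$ is at least $(1-\varepsilon)OPT$. □

*Time Complexity.* Each piece costs $n$ evaluations of $f$. With $\varepsilon=0$, the ratio $1-1/e$ is thus reached deterministically with $O(n^2\log n)$ exact evaluations. The bound $r_l\le1/\binom{l+6}6$ shows that only $O(n^{1/6})$ different sizes occur.

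### 3.3 How Small Can $m$ Be

We show that every short stretch of a good schedule spends a fraction of roughly at least $nx$ on pieces of size at most $x$, over a wide range of $x$. The first step converts a numerical recurrence into a network.

Fix a schedule, an integer $N\ge1$ and a number $\theta>0$ with $a=N\theta\le1$. Let $\lambda,\mu:[0,1]\to\mathbb R_+$ be continuous and nondecreasing, with
$$(1-a)\lambda(R)+a\mu(R)=R .$$
Suppose that $[0,1]$ splits into $q$ intervals on which both functions are affine. Define
$$R_1=1,\qquad g_j=\max\{\lambda(R_j)p_j,\ \mu(R_j)\min(p_j,\theta)\},\qquad R_{j+1}=R_j-g_j, \tag{4}$$
and assume that $R_1,\dots,R_{m+1}>0$. Step $j$ is *special* if the second term of the maximum is strictly larger, and *ordinary* otherwise. The *load* of a special step is $\min(p_j,\theta)$. Let $S$ be the total load.

**Lemma 3.** *If $n\ge N+4q-1+2S/\theta$, then $\rho_n(\boldsymbol p)\le1-R_{m+1}$. If $q=1$ and no step is special, then $n\ge N+2$ suffices.*

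*Proof.* We build a table of weighted cells. The optimum will cover its rows, and the greedy rule will be led to cover columns.

*Decoys.* For each of the $q$ intervals, form a group of the steps $j$ for which $[R_{j+1},R_j]$ lies in that interval. At most $q-1$ steps remain, and each forms its own group.

In each group, assign all ordinary steps to one new candidate, called an ordinary decoy. Assign the special steps, in order, to special decoys, opening a new one whenever the load of the current one would exceed $\theta$. Two consecutive special decoys have total load above $\theta$. There are therefore at most $2(2q-1)+2S/\theta$ decoys. In the second case of the lemma there is just one.

*Cells.* The table has rows $0,\dots,N$, one column for each decoy, and one extra column. In the column of its decoy, step $j$ adds weight
$$(1-a)\big(\lambda(R_j)-\lambda(R_{j+1})\big)\ \text{ to row }0,\qquad \theta\big(\mu(R_j)-\mu(R_{j+1})\big)\ \text{ to each other row}.$$
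These amounts sum to $g_j$, and their proportions are the same for all steps of a group. The extra column has weight $(1-a)\lambda(R_{m+1})$ in row $0$ and $\theta\mu(R_{m+1})$ in each other row. The total weight is $1$.

*Utilities.* Each row has a candidate who covers it upon accepting. The utility is $\min(b/(1-a),1)$ for row $0$, which is omitted if $a=1$, and $\min(b/\theta,1)$ for the other rows. A budget of $1$ thus covers the whole table.

A decoy covers its column upon accepting. Its utility, multiplied by the column weight, starts at $0$, has one linear segment for each of its steps in order, and is constant afterwards. An ordinary step contributes a segment of length $p_j$ and slope $\lambda(R_j)$. A special step contributes one of length $\min(p_j,\theta)$ and slope $\mu(R_j)$. The utility is concave and rises to $1$. Note that a special step with $p_j>\theta$ is the only step of its decoy.

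*The run.* Suppose that the first $j-1$ pieces went to their decoys. Since proportions are constant within each column, the expected uncovered weight is $(1-a)\lambda(R_j)$ in row $0$ and $\theta\mu(R_j)$ in each other row.

Piece $j$ gains at most $\lambda(R_j)p_j$ at row $0$ or at an ordinary decoy. It gains at most $\mu(R_j)\min(p_j,\theta)$ at another row or at a special decoy. At its own decoy it gains exactly $g_j$. By induction, this is a greedy run, and its value is $1-R_{m+1}$.

*Removing ties and weights.* For small $\zeta>0$, multiply the slope of step $j$ by $1-j\zeta^2$ and the row utilities by $1-\zeta$. In step $j$ the intended decoy now gains $(1-j\zeta^2)g_j$. Other decoys gain at most $(1-(j+1)\zeta^2)g_j$, and row candidates gain at most $(1-\zeta)g_j+O(\zeta^2)$. All choices are now strict.

Replace a cell of weight $w$ by $\lfloor Tw\rfloor$ passive users, with edges of probability $1$ from the candidates that cover the cell. As $T\to\infty$, the spread divided by $T$ converges uniformly to the weighted objective, so the strict choices persist. Letting $T\to\infty$ and then $\zeta\to0$ proves the lemma. □

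**Lemma 4.** *If $n\ge20$, every $\varepsilon$-good schedule has $p_{\max}\le8\delta$.*

*Proof.* Take $N=\lfloor(n-3)/3\rfloor\ge n/4$, $\theta=1/N$, $\lambda=0$ and $\mu(R)=R$. Since $q=1$ and $S\le1$, Lemma 3 applies.

Put $z_j=\min(p_j,1/N)$. Then $\sum z_j\le1-p_{\max}+1/N$ and $\sum z_j^2\le1/N$. Using $1-z\ge e^{-z-z^2}$ for $0\le z\le1/2$, we get
$$\frac1e+\varepsilon\ge R_{m+1}=\prod_j(1-z_j)\ge\frac1e\Big(1+p_{\max}-\frac2N\Big).$$
Hence $p_{\max}\le e\varepsilon+8/n$. □

An *$\eta$-window* is a set of consecutive steps whose total size is within $\eta^2$ of $\eta$.

**Lemma 5.** *Let $\boldsymbol p$ be $\varepsilon$-good. Suppose that $0<\eta\le1/100$ and $16\delta/\eta^4\le nx\le1/2$. Then every $\eta$-window $J$ satisfies*
$$M_J(x)\ge(1-30\eta)\,\eta\,nx .$$

*Proof.* Put $\xi=\eta^2$. The assumptions give $n\ge32/\eta^4$, and Lemma 4 gives $p_{\max}\le8\delta\le\xi$. Choose
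$$N=\lfloor(1-3\eta)n\rfloor,\qquad\theta=(1-\eta)x,$$
so that $(1-5\eta)nx\le a\le1/2$. It suffices to derive a contradiction from
$$M_J(x)\le(1-24\eta)\,\eta a. \tag{5}$$

*Making small payments attractive during $J$.* Let $J=\{j_0,\dots,j_1\}$ and $\Pi_j=\prod_{i<j}(1-p_i)$. As in Lemma 4,
$$\Pi_j\ge\Pi_{m+1}\ge(1-8\delta)/e\ge1/3 .$$
Writing $z^+=\max(z,0)$, define
$$D(R)=\min\big\{\xi,\ (\Pi_{j_0}-\xi-R)^+,\ (R-\Pi_{j_1}-\xi)^+\big\},$$
$$\mu(R)=R+D(R),\qquad\lambda(R)=R-\frac{a}{1-a}D(R).$$
The function $D$ is $1$-Lipschitz and vanishes at $0$, and $a\le1/2$. So $\lambda$ and $\mu$ are admissible, with $q\le5$.

In (4), write $g_j=p_jR_j+z_j$ and $D_j=D(R_j)$. Then $|z_j|\le p_jD_j\le p_j\xi$ and
$$R_{j+1}-\Pi_{j+1}=(1-p_j)(R_j-\Pi_j)-z_j .$$
By induction $|R_j-\Pi_j|\le\xi\sum_{i<j}p_i\le\xi$. In particular $R_j\ge1/4$. Outside $J$ we have $D_j=0$, so those steps are ordinary and have $z_j=0$.

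*Counting candidates.* A special step satisfies
$$p_j<\theta\,\frac{\mu(R_j)}{\lambda(R_j)}\le\theta\,\frac{1+4\xi}{1-4\xi}\le x .$$
Hence $S\le M_J(x)\le\eta N\theta$. The number of candidates required by Lemma 3 is at most $(1+2\eta)N+19\le n$.

*Bounding the spread.* An ordinary step has $z_j=-\frac a{1-a}p_jD_j$, and a special step has $z_j\le p_jD_j$. In both cases
$$z_j\le\frac{p_jD_j}{1-a}\big(\mathbf 1[p_j\le x]-a\big). \tag{6}$$

We have $D_j=\xi$ whenever $\Pi_{j_1}+3\xi\le\Pi_j\le\Pi_{j_0}-3\xi$. Since $\Pi_j-\Pi_{j+1}\ge p_j/3$, this condition excludes steps of total size at most $10\xi$ at each end of $J$. So the steps with $D_j=\xi$ have total size at least $\eta(1-21\eta)$.

Also, $(1-2\eta)\Pi_{j_0}\le\Pi_{j+1}\le\Pi_{j_0}$ for $j\in J$. Using (6) and then (5),
$$\frac{R_{m+1}}{\Pi_{m+1}}=1-\sum_{j\in J}\frac{z_j}{\Pi_{j+1}}
\ge1+\frac{\xi}{(1-a)\Pi_{j_0}}\Big(a\eta(1-21\eta)-\frac{M_J(x)}{1-2\eta}\Big)\ge1+a\eta^4 .$$
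As $a\eta^4\ge15\delta$, it follows that
$$R_{m+1}\ge\frac{1-8\delta}{e}+5\delta>\frac1e+\varepsilon .$$
By Lemma 3, the schedule is not $\varepsilon$-good, a contradiction. □

**Theorem 3.** *Every $\varepsilon$-good schedule has at least $n\ln(1/\delta)-25n$ pieces. Consequently, for $n\ge2$ and $0\le\varepsilon\le1/2$, the shortest one has length*
$$n\ln\frac1{\varepsilon+1/n}\pm O(n).$$

*Proof.* Let $C=16\cdot10^8$. If $C\delta>1/2$, the claimed lower bound is negative. Otherwise consider $y=nx\in[C\delta,1/2]$, and define $\eta$ by
$$1/\eta=\big\lfloor(y/(16\delta))^{1/4}\big\rfloor .$$
Then Lemma 5 applies, and $\eta\le4(\delta/y)^{1/4}$.

Group the steps according to which interval $[k\eta,(k+1)\eta)$ contains the amount spent before the step. Since $p_{\max}\le\eta^2$, this partitions the schedule into $1/\eta$ sets, each an $\eta$-window. Summing Lemma 5 over them gives $M(x)\ge y\big(1-120(\delta/y)^{1/4}\big)$. By (1),
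$$m\ge n\int_{C\delta}^{1/2}\Big(1-120(\delta/y)^{1/4}\Big)\frac{dy}{y}
\ge n\Big(\ln\frac1\delta-\ln(2C)-2.4\Big).$$
Since $\ln(2C)<22$, the lower bound follows. The upper bound is Theorem 2. □

### 3.4 Extensions

The same tools show that the sizes must be both interleaved and unequal.

**Corollary 1.** *If $C\delta\le1/2$, every $\varepsilon$-good schedule that is nonincreasing or nondecreasing has at least $n/(2C\delta)$ pieces.*

*Proof.* Take $\eta=1/100$ and $x=C\delta/n$, and partition the schedule as above. By Lemma 5, the first and last windows both contain a piece of size at most $x$. By monotonicity, all pieces in the other windows have size at most $x$. Their total size exceeds $1/2$. □

**Theorem 4.** *For $n\ge3$, the schedule $\boldsymbol p$ of $m$ equal pieces satisfies*
$$1-\Big(1-\frac1{m+n-1}\Big)^m\le\rho_n(\boldsymbol p)\le1-\Big(1-\frac1{m+n-2}\Big)^m<1-\frac1e .$$

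*Proof.* The first inequality is essentially the argument of [2]. For feasible $\boldsymbol b$, Claim 1(a) gives
$$\sum_i\phi(b_i)\le\phi(1/m)\sum_i\max(1,mb_i)\le(m+n-1)\,\phi(1/m).$$
Each step thus closes at least a fraction $1/(m+n-1)$ of the gap to $OPT$.

For the second, take $N=n-2$ and a small $\theta>0$. Put $Q=(1-a)m+N$, $\lambda(R)=mR/Q$ and $\mu(R)=R/(\theta Q)$. No step is special, and $R_{m+1}=(1-1/Q)^m$. Apply Lemma 3 and let $\theta\to0$. The last inequality follows from $(1-\frac1{m+1})^m>1/e$. □

## 4 Other Assignment Rules

One might hope to keep $O(n)$ pieces and assign them more cleverly. To rule this out we use two published results on maximum coverage.

- Feige [12] proved that, for each fixed $\zeta>0$, it is NP-hard to distinguish set systems covered by $k$ of their sets from those in which any $k$ sets cover at most a fraction $1-1/e+\zeta$.
- Pipage rounding [13] takes selection probabilities with sum at most an integer $k'$. In polynomial time it finds at most $k'$ sets that cover at least as much as independent selection does in expectation.

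**Theorem 5.** *For every $c>0$ there is $\varepsilon>0$ with the following property. Suppose that a deterministic polynomial-time algorithm cuts the budget into at most $cn$ pieces depending only on $n$, and then assigns them by any rule. If it has ratio $1-1/e-\varepsilon$ on all sufficiently large full IC networks, then P = NP.*

*Proof.* Put $I=\lceil400c\rceil$ and $\varepsilon=2^{-I-4}/100$. Consider a system of $s$ sets on $u$ elements that can be covered by $k$ sets. We may assume $k\ge1/\varepsilon$, since smaller $k$ can be handled by enumeration. By replicating elements, we may assume that $u$ is large and $s\le\varepsilon u$.

Let $N=s+u$ and $n=2N$, and compute the pieces. Some $x\in\{2^{-i}/n:1\le i\le I\}$ has $M(x)\le nx/200$. Otherwise each interval $[x,2x]$ would contribute more than $n/400$ to (1), giving $m>cn$. Put $\theta=x/8$ and $a=N\theta$. Then $100\varepsilon\le a\le1/32$ and $M(x)\le0.08a$.

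Create a user of zero utility for each element. For each set, create a user with utility $\min(kb,1)$ and edges of probability $1$ to its elements. Add $N$ isolated users with utility $2u\min(b,\theta)$. Paying $\theta$ to each isolated user and sharing the rest among a cover shows that $OPT\ge u(1+a)$.

Suppose that the algorithm spends $z$ on isolated users. A piece $p$ gains at most $2up$ there, and at most $up/4$ if $p>x$. These users thus contribute at most $u(0.16a+z/4)$. The set users themselves contribute at most $\varepsilon u$. Hence the expected uncovered fraction $w$ of the elements satisfies
$$w\le1-(1-1/e-\varepsilon)(1+a)+0.16a+\frac z4+\varepsilon\le\frac1e+\frac z4-40\varepsilon .$$

Round the acceptance probabilities of the set users to at most $\lceil(1-z)k\rceil$ sets. Then add $\lfloor zk\rfloor$ sets greedily. Each addition multiplies the uncovered fraction by at most $1-1/k$. Since $(1/e+z/4)e^{-z}\le1/e$, we obtain at most $k$ sets that leave uncovered a fraction at most
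$$w\,e^{-z+1/k}\le e^{-1}(1-40\varepsilon)e^{\varepsilon}\le e^{-1-39\varepsilon}.$$
This solves Feige's problem for a sufficiently small fixed $\zeta$. □

## 5 Conclusions

For $n$ candidates with concave utilities, the greedy rule needs $n\ln n\pm O(n)$ predetermined pieces to guarantee $1-1/e$ of the continuous optimum in IC networks. A schedule based on divisibility attains this bound. Sorted schedules need $\Omega(n^2)$ pieces, and equal pieces never suffice for $n\ge3$. These are worst-case results, and we have not optimized the constants in the $O(n)$ terms.

Two questions remain open. For full networks and for random schedules, we have determined the number of pieces only up to a constant factor. We also do not know how many pieces are needed if the size of each may depend on the gains observed so far.
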